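# ON THE LIMITS OF SAMPLE FREQUENCIES UNDER MARKOV RULES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y_t\in\{0,\dots,L\}$ and $\Delta_t\in\{d_1,\dots,d_K\}$ be the state and the decision at time $t$ in a controlled process which, whatever its past, moves from $i$ to $j$ with probability $q_{ij}(k)$ when $d_k$ is used. As in Derman [5], $C$ denotes the class of all rules. A rule is *Markov* if the probability of choosing $d_k$ depends only on the time and the current state. Throughout, the initial state $i$ is fixed and the system is *communicating*: each state can be reached from each other state by suitable decisions.

Let $Z_t$ be the unit vector indicating the pair $(Y_t,\Delta_t)$, and let
$$\tilde\Phi_T=(T+1)^{-1}\sum_{t=0}^T Z_t$$
be the vector of sample frequencies. Let $\bar H''$ be the polytope spanned by the limiting expected frequencies of the nonrandomized stationary rules, from all initial states. The strong law of [5] says that, under every rule, the limit points of $\tilde\Phi_T$ lie in $\bar H''$ almost surely.

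This law does not say that the limit is certain. In the counter-example of [5], Section 4, a Markov rule makes $\tilde\Phi_T$ converge to one point with probability $e^{-1}$ and to another with probability $1-e^{-1}$. We ask which limits a Markov rule can leave to chance in this way, and with what probabilities.

Call $(x^1,\dots,x^m)$ *attainable* if under a single Markov rule
$$P(\tilde\Phi_T\to x^a)>0,\qquad a=1,\dots,m.$$
Repeated entries are allowed. Let $H_m(i)$ be the set of attainable $m$-tuples. Let $H_m''(i)$ be the subset attained by Markov rules which, from some time on, are nonrandomized and periodic.

**THEOREM 1.** *Let the system be communicating.*

(a) *A probability measure is the law of an almost sure limit of $\tilde\Phi_T$ under some Markov rule if and only if it is carried by the entries of an attainable tuple. Such a tuple has at most $L+1$ distinct entries.*

(b) *$H_m(i)$ is a compact subset of $(\bar H'')^m$.*

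(c) *$H_m(i)$ and $H_m''(i)$ have the same closed convex hull.*

Thus the probabilities can be assigned at will, and the only question is which limits can occur together. For rational data the convex hull in (c) can be computed to any accuracy (Corollary 2). One might therefore expect the set $H_2(i)$ itself to have a finite description, as $\bar H''$ does. Our main result shows that it need not.

For $d\ge2$ let $\Lambda=\{z\in\mathbb R^d:z_j>0,\ \sum z_j=1\}$. Call a compact convex set $\Gamma\subset\Lambda$ an *enumerable body* if it has interior points relative to $\Lambda$ and is the closed convex hull of a computable sequence of rational points. Up to a rational affine map, this covers every convex body in $\mathbb R^{d-1}$ that can be exhausted from within by an algorithm.

**THEOREM 2.** *For every enumerable body $\Gamma\subset\Lambda$ there are a communicating system with rational transition probabilities, an initial state, a point $y\in\bar H''$, and a one-to-one rational affine map $z\mapsto x(z)$ of $\Lambda$ into $\bar H''\setminus\{y\}$, with the following properties.*

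(a) *If $z\in\Gamma$ and $0\le p\le1$, some Markov rule makes $\tilde\Phi_T$ converge to $x(z)$ with probability $p$ and to $y$ with probability $1-p$.*

(b) *If $z\in\Lambda\setminus\Gamma$, then under every Markov rule $P(\tilde\Phi_T\to x(z))$ is $0$ or $1$.*

So the set of points of $\bar H''$ at which the zero-one law fails can have any enumerable body as a section. It follows that, for one fixed system, it is undecidable whether a Markov rule can reach a given rational limit with probability $\frac12$. It also follows that the best level at which Markov rules can meet three percentile constraints cannot be approximated (Section 6).

For expected frequencies nothing of this kind occurs. Markov rules reproduce the law of $(Y_t,\Delta_t)$ under any rule (Derman and Strauch [6]), and the limit points form a polytope given by a linear program (Hordijk and Kallenberg [10]). Mannor and Tsitsiklis [13] showed that each point of $\bar H''$ is an almost sure limit under some rule. Percentile constraints were studied by Filar, Krass and Ross [8], and over the full class $C$ they reduce to linear programming [3], [15]. The bound $L+1$ in Theorem 1 belongs to the theory of finite nonhomogeneous chains begun by Blackwell [2] (see Sonin [17]), which concerns a given chain. Part (c) is in the spirit of the theorem of Berger and Wang [1] on periodic matrix products.

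Undecidability is familiar when the controller cannot see the state [4], [9], [12]. It is also known for a Markov controller who must respect constraints on the distribution of the state at every time [11]. In Theorem 2 the state is seen and no such constraint is imposed. The controller is made blind solely by the requirement that a tail event remain uncertain.

**2. Proof of Theorem 1.** We write $|\cdot|$ for the $\ell^1$ norm. For a Markov rule, $P_{t,s}$ is the law of the process started at time $t$ in state $s$. If $B$ is a tail event and $h_t(s)=P_{t,s}(B)$, then $h_t(Y_t)$ is a martingale which tends almost surely to $1_B$ (Lévy's zero-one law).

The *uniform rule* chooses all decisions with equal probability and gives an irreducible chain. Let $S_t$ be the cyclic class of this chain that contains $Y_t$; it is the same under every rule. Fix $N$ and $c>0$ such that the uniform rule leads in $N$ steps from any state of $S_t$ to any state of $S_{t+N}$ with probability at least $c$.

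**LEMMA 1.** *Let $B_1,\dots,B_m$ be disjoint tail events of positive probability under a Markov rule. There are times $t_n$ with $t_{n+1}>t_n+N$, numbers $\delta_n\to0$, and for each $u=0,\dots,N$ disjoint sets of states $E_u^1,\dots,E_u^m$, such that $P(Y_{t_n+u}\in E_u^a)>0$ and, for $s\in E_u^a$,*
$$P_{t_n+u,s}\big(B_a;\ Y_{t_l+v}\in E_v^a\text{ whenever }0\le v\le N,\ t_l+v\ge t_n+u\big)\ge1-\delta_n.\tag{2.1}$$
*In particular $m\le L+1$.*

PROOF. Let $h_t^a(s)=P_{t,s}(B_a)$. Choose the $t_n$ so that $h^a_{t_n+u}(s)$ converges for all $a,u,s$, and let $E_u^a$ be the set of $s$ for which the limit is 1. These sets are disjoint because $\sum_a h^a_t\le1$.

After finitely many $t_n$ are dropped, there is an $\eta>0$ with $h^a_{t_n+u}\le1-\eta$ off $E_u^a$. On $E_u^a$ we have $h^a_{t_n+u}\ge1-\epsilon_n$, where $\epsilon_n\to0$. The maximal inequality for the martingale $1-h_t^a(Y_t)$ gives (2.1) with $\delta_n=\epsilon_n(1+1/\eta)$. Finally, $h_t^a(Y_t)\to1$ on $B_a$, so $P(Y_{t_n+u}\in E_u^a)>0$ for large $n$. Drop the remaining initial terms. ∎

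We now prove (a). By Lemma 1, the law of a limit cannot charge $L+2$ disjoint sets. It is therefore carried by at most $L+1$ atoms, and these form an attainable tuple. The same lemma bounds the number of distinct entries in any attainable tuple.

Conversely, let distinct points $x^1,\dots,x^m$ be attained by $R$, and let $p$ be a probability vector. Omitting entries, we may assume that every $p_a$ is positive. Apply Lemma 1 to $B_a=\{\tilde\Phi_T\to x^a\}$. Let $W_a$ be the event that $B_a$ occurs and that $Y_{t_l+v}\in E_v^a$ for all $v\le N$ and all large $l$.

For a nonempty $A\subset\{1,\dots,m\}$, let $R_A$ agree with $R$ except at the times $t_n+u$ in states outside $\bigcup_{a\in A}E_u^a$, where it decides uniformly. For $a\in A$ the bound (2.1) remains true under $R_A$, since the two rules agree on the event in question. From any state of $S_{t_n}$, the rule $R_A$ is in $\bigcup_{a\in A}E_u^a$ at time $t_n+u$, for some $u\le N$, with probability at least $c$. Hence the conditional probability of $\bigcup_{a\in A}W_a$ at time $t_n$ is at least $c(1-\delta_n)$. By Lévy's law this union has probability 1 under $R_A$, from any time $t$ and any state of $S_t$.

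Now use $R_{\{a\}}$ before time $t_n$ and $R_{\{1,\dots,m\}}$ afterwards. The limit exists almost surely and has a law $\nu_a$ on $\{x^1,\dots,x^m\}$. Under $R_{\{a\}}$ we have $P(Y_{t_n}\in E_0^a)\to1$, so (2.1) gives $\nu_a(x^a)\to1$ as $n\to\infty$. For large $n$, therefore, $p=\sum\lambda_a\nu_a$ with a probability vector $\lambda$.

Let $P_a$ refer to $R_{\{a\}}$. As in [6], the Markov rule which chooses $d_k$ in state $j$ at time $t<t_n$ with probability
$$\frac{\sum_a\lambda_aP_a(Y_t=j,\Delta_t=d_k)}{\sum_a\lambda_aP_a(Y_t=j)}$$
(arbitrarily if the denominator vanishes) gives $Y_{t_n}$ the corresponding mixed distribution. Followed by $R_{\{1,\dots,m\}}$, it gives the limit the law $p$. This proves (a).

For (b), the inclusion in $(\bar H'')^m$ is the strong law of [5]. Let $(x_n^1,\dots,x_n^m)$ be attained by $R_n$ and converge to $(x^1,\dots,x^m)$. Passing to a subsequence and omitting repeated entries, we may assume that each tuple $(x_n^1,\dots,x_n^m)$ has distinct entries. We may also assume that the sets $E^a=E_0^a$ given by Lemma 1 for $R_n$ do not depend on $n$. Call the times supplied by that lemma the *marked times* of $R_n$.

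Choose a late marked time $r_n$ of $R_n$, and then a large constant $c_n$, so that the following holds. Starting from any state of $E^a$ at time $r_n$, with probability at least $1-2^{-n-1}$ the process is in $E^a$ at all later marked times and
$$\Big|\sum_{t=r_n}^{r_n+\ell-1}Z_t-\ell x_n^a\Big|\le \ell/n+c_n\qquad\text{for all }\ell\ge0.\tag{2.2}$$
Choose $\ell_n\ge\max\{1,n(c_n+c_{n+1})\}$ with $r_n+\ell_n$ marked for $R_n$.

Form a Markov rule by using $R_1$ before time $r_1$ and then, for $n=1,2,\dots$ in turn, the $\ell_n$ steps of $R_n$ that begin at $r_n$. For each $a$, with positive probability every piece begins in $E^a$ and satisfies (2.2). On this event, after $\ell$ steps of piece $n+1$, the vector $(T+1)(\tilde\Phi_T-x^a)$ has norm at most
$$2r_1+\sum_{v\le n}\ell_v\Big(\frac2v+|x_v^a-x^a|\Big)+\frac{\ell_n}{n}+\ell\Big(\frac1{n+1}+|x_{n+1}^a-x^a|\Big)=o(T).$$
This proves (b).

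For (c), let $\Omega$ be the compact space of nonrandomized Markov rules $\xi=(\xi_0,\xi_1,\dots)$. Call states $s_1,\dots,s_m$ *aligned* if they lie in one cyclic class. Let $H^0$ consist of the tuples obtained as follows: take a rule $\xi$ of some period $T$, take aligned states that are recurrent for its $T$-step chain, and record the almost sure limits of the sample frequencies from these states. An initial stretch of the uniform rule reaches all these states with positive probability at a common time. Hence $H^0\subset H_m''(i)\subset H_m(i)$.

**LEMMA 2.** *Let $\xi\in\Omega$ and let $s_1,\dots,s_m$ be aligned. If $\tilde\Phi_T\to x^a$ almost surely under $\xi$ from $s_a$, for each $a$, then $(x^1,\dots,x^m)$ lies in the closure of $H^0$.*

PROOF. Let $G_t^a$ be the support of $Y_t$ under $\xi$ from $s_a$. From any state of $G_t^a$ at time $t$, the sample frequencies tend to $x^a$ almost surely. Some value of $(G_t^1,\dots,G_t^m)$ occurs infinitely often. So, given $\epsilon>0$, we can find $t$ and $T$ with $G_{t+T}^a=G_t^a$ for all $a$, such that the expected frequencies over $[t,t+T)$ from each state of $G_t^a$ are within $\epsilon$ of $x^a$.

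Repeat $\xi_t,\dots,\xi_{t+T-1}$ periodically. Each $G_t^a$ is closed for the $T$-step chain and so contains a recurrent state. These states are aligned. The limit from such a state is an average of the expected frequencies just mentioned, and is within $\epsilon$ of $x^a$. ∎

Let $\Phi_T^\xi(s)$ be the expectation of $\tilde\Phi_T$ under $\xi$ from $s$. Let $J_T$ be the convex hull of the tuples $(\Phi_T^\xi(s_1),\dots,\Phi_T^\xi(s_m))$, with $\xi\in\Omega$ and the $s_a$ aligned.

**LEMMA 3.** *If $v_n\in J_{T_n}$, $T_n\to\infty$ and $v_n\to v$, then $v$ lies in the closed convex hull of $H^0$.*

PROOF. Consider the Markov chain on the points $(\xi,s_1,\dots,s_m)$, with the $s_a$ aligned, which shifts $\xi$ and moves the $s_a$ independently under the decisions $\xi_0(s_a)$. It is a Feller chain on a compact space. Let $\varphi$ be the tuple of unit vectors indicating the pairs $(s_a,\xi_0(s_a))$.

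Then $v_n$ is the integral of the continuous function $\varphi$ against an average of $T_n+1$ successive distributions of this chain. A weak limit $\mu$ of these averages is invariant, and $v=\int\varphi\,d\mu$. For a stationary Markov chain, the time averages of $\varphi$ converge almost surely to a function $\bar\varphi$ of the starting point, with $\int\bar\varphi\,d\mu=\int\varphi\,d\mu$ ([7], Chapter X). By Lemma 2, $\bar\varphi$ lies in the closure of $H^0$ almost everywhere. ∎

Now let $(x^1,\dots,x^m)$ be attained by $R$, and let $\epsilon>0$. At a sufficiently late time $t$ there are states $s_a\in S_t$ with $P_{t,s_a}(\tilde\Phi_T\to x^a)\ge1-\epsilon$. Drawing the decision for every time and state in advance exhibits $R$ as a mixture of members of $\Omega$. Hence the tuple of expected frequencies over $[t,t+T]$ from the states $s_a$ lies in $J_T$. Its limit points are within $2\epsilon$ of $x^a$ in entry $a$, and Lemma 3 applies to them. Thus $H_m(i)$ lies in the closed convex hull of $H^0$, which proves (c). ∎

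**3. Corollaries of Theorem 1.** The first corollary contains the result of [13] quoted above, for communicating systems. We record it for comparison with Theorem 2.

**COROLLARY 1.** *Every $x\in\bar H''$ is the almost sure limit of $\tilde\Phi_T$ under a Markov rule. Every law on $\bar H''$ with finite support is the law of the limit under some rule in $C$.*

PROOF. The points of $\bar H''$ are probability vectors satisfying $\sum_kx_{jk}=\sum_{l,k}x_{lk}q_{lj}(k)$. A strictly positive solution is the almost sure limit under the irreducible stationary rule with probabilities $x_{jk}/\sum_{k'}x_{jk'}$. The uniform rule supplies one such solution, so they are dense among all solutions. Parts (b) and (a) give the first assertion. An initial lottery among Markov rules gives the second. ∎

**COROLLARY 2.** *For rational $q_{ij}(k)$ and a rational linear function $f$, the maximum of $f$ over $H_m(i)$ can be computed to any prescribed accuracy.*

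PROOF. By the proof of (c), this maximum equals $\gamma=\sup_{H^0}f$. The members of $H^0$ are rational and can be listed, which gives lower bounds tending to $\gamma$.

The numbers $g_T=\max_{J_T}f$ are rational and computable. Independent copies started in aligned states remain aligned, so $(T+1)g_T$ is subadditive in $T+1$. Hence $g_T\to\inf_Tg_T$. This limit is at least $\gamma$ by the definition of $H^0$, and at most $\gamma$ by Lemma 3. So the $g_T$ are upper bounds tending to $\gamma$. ∎

**4. A counter-example.** One may ask whether $H_m(i)$ is itself convex. It need not be, and the reason is the mechanism behind Theorem 2.

Given a Markov rule and a tail event $B$, call a state $s$ *red* at time $t$ if $h_t(s)=P_{t,s}(B)>\frac12$, and *blue* otherwise. The *possible successors* of a state and a decision are the states to which they lead with positive probability.

**LEMMA 4.** *Almost surely on $B$, for all large $t$, $Y_t$ is red at time $t$ and all possible successors of $(Y_t,\Delta_t)$ are red at time $t+1$. Off $B$ the same holds with blue in place of red.*

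PROOF. The increments of a martingale are orthogonal, so
$$\sum_tE\big(h_{t+1}(Y_{t+1})-h_t(Y_t)\big)^2\le1.$$
Let $q^*$ be the least positive transition probability. Term $t$ is at least $q^*E\max_s(h_{t+1}(s)-h_t(Y_t))^2$, the maximum being over the possible successors of $(Y_t,\Delta_t)$. This maximum therefore tends to 0 almost surely, while $h_t(Y_t)\to1_B$. ∎

Take two states and two decisions. Under $d_1$ the state is unchanged, and under $d_2$ the next state is chosen by a fair coin. Suppose a tail event has probability strictly between 0 and 1. At all late times one state is red and the other blue, so by Lemma 4 the decision $d_2$ is almost surely used only finitely often. The limit is then one of the two vertices $e^0,e^1$ that correspond to resting in a state. Thus $H_2(i)$ consists of the pairs $(x,x)$ with $x\in\bar H''$, together with $(e^0,e^1)$ and $(e^1,e^0)$. This set is not convex.

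**5. Proof of Theorem 2.** Let $V=\{\lambda z:\lambda\ge0,\ z\in\Gamma\}$. We first encode $V$ in products of matrices. The use of Diophantine equations for such purposes is classical (see [16]). The device of letting two products compete over many repeated rounds is taken from the theory of probabilistic automata [4], [9].

**LEMMA 5.** *There are finite sets $\Sigma$ and $Q$, a row vector $\alpha$, matrices $M(a)$ for $a\in\Sigma$, and column vectors $\beta_1,\dots,\beta_d$, all indexed by $Q$ and with nonnegative rational entries, such that the vectors $F(w)$ defined for words $w=a_1\cdots a_n$ by*
$$F_j(w)=\alpha M(a_1)\cdots M(a_n)\beta_j,\qquad j=1,\dots,d,$$
*have the following properties.*

(i) *$F(w)\in V$ for every $w$.*

(ii) *The points $F(w)/|F(w)|$ with $F(w)\ne0$ are dense in $\Gamma$.*

(iii) *The sum of the entries of $\alpha$, the row sums of each $M(a)$, and the entries of $\sum_j\beta_j$ are at most $\frac12$.*

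PROOF. Let $\mathcal E$ be the set of $v\in\mathbb N^d$ such that $v,v+4e_1,\dots,v+4e_d$ are interior to $V$, the $e_j$ being the unit vectors. By convexity,
$$v+e\in V\qquad\text{if }v\in\mathcal E,\ e\ge0,\ |e|\le4.\tag{5.1}$$
A point is interior to $V$ exactly when it is interior to the cone spanned by finitely many terms of the sequence defining $\Gamma$. Hence $\mathcal E$ is recursively enumerable. It contains a multiple of every rational point in the relative interior of $\Gamma$. Fix $v^0\in\mathcal E$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $\Psi(n)$, in variables $n=(v,v')\in\mathbb N^k$, such that $v\in\mathcal E$ if and only if $\Psi(v,v')=0$ for some $v'$. Write
$$(|v|+1)\Psi^2-1=\Psi_+-\Psi_-,\qquad U=2+\Psi_++\Psi_-,\qquad U'=2+2\Psi_+,$$
where $\Psi_\pm$ are polynomials with nonnegative integer coefficients. Then $U'\le2U$. Call $n$ *valid* if $\Psi(n)=0$. For valid $n$ we have $U'=U-1$. For invalid $n$ we have $U'\ge U+|v|$ and $|v|\le U$. Hence
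$$\log\frac{U'}{U}\ge-\frac2U\quad(n\text{ valid}),\qquad \log\frac{U'}U\ge\frac{|v|}{2U}\quad(n\text{ invalid}).\tag{5.2}$$

Let $\Sigma=\{c_1,\dots,c_k,\#\}$, and call $u(n)=c_1^{n_1}\cdots c_k^{n_k}\#$ a *round*. For a word $w$ made of $r$ rounds, with associated values $v_l,U_l,U_l'$, put
$$A(w)=\Big(\prod_lU_l\Big)\sum_l\frac{v_l}{U_l},\qquad b(w)=\Big(\prod_lU'_l\Big)\sum_l\frac{|v_l|}{U'_l},\qquad F(w)=A(w)+b(w)v^0.$$
Put $F(w)=0$ for all other words.

To prove (i), suppose first that $\prod U_l'\ge\prod U_l$. Then $|A|\le2b$, so either $F=0$ or $F=b(v^0+A/b)$, which lies in $V$ by (5.1). In the opposite case let
$$\lambda=\sum_{\text{valid}}1/U_l,\qquad e=\sum_{\text{invalid}}v_l/U_l.$$
By (5.2), $|e|<4\lambda$. Therefore
$$A\Big/\prod_lU_l=\sum_{\text{valid}}U_l^{-1}(v_l+e/\lambda)\in V,$$
and again $F\in V$.

For (ii), repeat one valid round $r$ times. Then $A=rU^{r-1}v$ and $b=r(U-1)^{r-1}|v|$, so $F/|F|\to v/|v|$ as $r\to\infty$.

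It remains to find the matrices. By the Kleene–Schützenberger theorem [16], a formal series over $\mathbb N$ has such a representation, with entries in $\mathbb N$, if it is built from letters by sums, products and the star of series without constant term. We have $\sum_n\binom nr c^n=(c^*c)^rc^*$, and each power of $n$ is a nonnegative integer combination of the $\binom nr$. So for any polynomial $G$ with coefficients in $\mathbb N$, the series $[G]=\sum_nG(n)u(n)$ is of this kind. The same is then true of
$$A_j=[U]^*[v_j][U]^*,\qquad b=[U']^*[\,|v|\,][U']^*,$$
where $v_j$ now denotes the $j$th coordinate of $v$, and hence of each $F_j$. A direct sum gives common $\alpha$ and $M(a)$. Dividing all entries by a large integer gives (iii) and only multiplies each $F(w)$ by a positive scalar. ∎

We discard the elements of $Q$ that cannot be reached from the support of $\alpha$; this does not change $F$. Put $z^0=v^0/|v^0|$ and $\kappa=\min\{z_j:z\in\Gamma,\ 1\le j\le d\}>0$.

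*The letters.* The *working states* are the pairs $(j,q)$ with $1\le j\le d$ and $q\in Q\cup\{0\}$, where $0\notin Q$. We call $j$ the *class* of the state and $(j,0)$ a *hub*. There is also a *shelter* $\sigma$. Add three letters $\langle$, $\rangle$ and $\rho$ to $\Sigma$. A letter acts on $(j,q)$ as follows.

- A letter $a\in\Sigma$ leads to $(j,q')$ with probability $M(a)_{qq'}$, if $q\ne0$.
- The letter $\langle$ leads to $(j,q')$ with probability $\alpha_{q'}$.
- The letter $\rangle$ leads to the hub $(j',0)$ with probability $\beta_{j'}(q)$, if $q\ne0$.
- The letter $\rho$ leads to $\sigma$ with probability $\frac12$.

All remaining probability goes to $(j,0)$. In particular $\rangle$ leaves each hub fixed, and by (iii),
$$\text{every letter leads from }(j,q)\text{ to }(j,0)\text{ with probability at least }\tfrac12.\tag{5.3}$$

**LEMMA 6.** *Start with the distribution $z^0$ on the hubs and apply any fixed sequence of letters, with $\sigma$ absorbing. At every step the vector $\mu$ of probabilities of the $d$ classes lies in $V$.*

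PROOF. The letter $\rho$ halves $\mu$. A letter $\rangle$ that ends a factor $\langle w\rangle$, with $w$ a word over $\Sigma$, replaces $\mu$ by $(1-|F(w)|)\mu+|\mu|F(w)$. Any other letter $\rangle$ finds all the mass outside $\sigma$ at the hubs and does nothing. The remaining letters do not change classes. Now use (i). ∎

*The system.* At even times the system is in a working state, in $\sigma$, or in a further state $g$, which is the initial state. At odd times it is in a *gate* $(s,a)$, where $s$ is a working state and $a$ a letter, or in one of two states $g',\sigma'$. The transitions are these.

- In a working state $s$ the decision is a letter $a$, and it leads to the gate $(s,a)$.
- In a gate $(s,a)$, the decision *forward* applies the letter $a$ to $s$. The decision *back* leads to $g$.
- In $g$ the decision is a letter $a$. It leads with equal probabilities to $g'$ and to each of the gates $(s,b)$ with $b\ne a$.
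- From $g'$ the system goes to $g$, and from $\sigma$ to $\sigma'$.
- In $\sigma'$, the decision *stay* leads to $\sigma$. The decision *leave* leads to the hubs, with distribution $z^0$.

Where fewer than $K$ decisions are listed, the others duplicate one of them. Every state leads to $g$. From $g$ one can reach $g'$ and every gate, then $\sigma$, then every hub, and then every working state. So the system is communicating.

Let $y$ be the limiting frequency vector obtained by always using $\rangle$ in $g$ and *back* in the gates. Let $x^0$ be the frequency vector of the cycle $\sigma,\sigma'$ under *stay*. Let $x^j$ be that of the cycle through the hub $(j,0)$ under $\rangle$ and *forward*. Define
$$x(z)=\tfrac12x^0+\tfrac12\sum_{j=1}^dz_jx^j\in\bar H''.$$

*Proof of part* (a). Given letters $a_2,a_4,\dots$, consider the following Markov rule. At time 0 use any letter, and at time 1 go forward at every gate. At each even time $t\ge2$, use $a_t$ in $g$ and in all working states. At time $t+1$, go forward at the gates with letter $a_t$ and back at the others.

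The event $Y_2=g$ has probability strictly between 0 and 1. On this event the path is in $g$ at every even time. Off it, the path never returns to $g$.

Let the letters come in blocks, the $k$th consisting of the four parts
$$\rho^k,\qquad \rangle^{k^2},\qquad (\langle w_k\rangle)^{n_k},\qquad \rangle^{k^2}.$$
In $\sigma'$ choose *leave* at the last step of each second part, and *stay* otherwise. Let $z^k$ be the distribution of the class after the third part, for a path which has just left the shelter. With $\phi_k=|F(w_k)|>0$,
$$z^k=(1-\phi_k)^{n_k}z^0+\big(1-(1-\phi_k)^{n_k}\big)F(w_k)/\phi_k.$$
If $z\in\Gamma$, then by (ii) we can choose $w_k$ and $n_k$ so that $z^k\to z$ and the third part has at most $k$ letters. To meet the second condition, keep each choice for sufficiently many blocks.

The letter $\rangle$ has density 1, so $\tilde\Phi_T\to y$ almost surely on $\{Y_2=g\}$. On the complement, whatever the past, the path is in $\sigma$ after the first part of block $k$ with probability at least $1-2^{-k}$. The sum of the $Z_t$ over block $k$ is thus $O(k^2)$ and has conditional expectation $4k^2(x(z)+o(1))$. The first $k$ blocks last $(4/3+o(1))k^3$ steps, and $\sum k^4/k^6<\infty$. The strong law for martingale differences gives $\tilde\Phi_T\to x(z)$ almost surely on this complement.

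So $(x(z),y)$ is attainable, and Theorem 1(a) supplies every $p$.

*Proof of part* (b). Let $N_n\in\mathbb N^d$ count, class by class, the visits to working states before time $2n$. We prove a stronger statement.

**LEMMA 7.** *Let $f$ be a linear function with $f\le0$ on $V$, and let $c>0$. Under every Markov rule $R$, the event*
$$B=\{\sigma\text{ is visited infinitely often and }\liminf f(N_n)/n\ge c\}$$
*has probability $0$ or $1$.*

PROOF. Suppose $0<P(B)<1$, and color the states as in Section 4. We shall show that one path outside $B$ dictates a fixed sequence of letters to almost all paths in $B$.

*Step 1. A path outside $B$.* By Lemma 4 there are a path $\omega^*\notin B$, with transitions of positive probability, and a time $t^*$ from which on its states and their possible successors are all blue. Call an even time $u>t^*$ *guarded* if $\omega^*$ is then in $g$. Let $a_u$ be the letter chosen by $\omega^*$ if $u$ is guarded, and let $a_u$ be $\rangle$ for all other even $u$. These letters are not random. If $u$ is guarded, then
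$$\text{all gates }(s,b),\ b\ne a_u,\text{ are blue at time }u+1,\text{ and }g\text{ is blue at time }u+2.\tag{5.4}$$
The last assertion holds because $g'$ is a possible successor and $h_{u+1}(g')=h_{u+2}(g)$.

Call an even time $t>t^*+2$ *good* if $\sigma'$ is red at time $t-1$ and every hub is red at time $t$. For good $t$, let $\tau\le\infty$ be the first even time after $t$ at which some hub is blue. We claim that every even $u$ with $t\le u<\tau$ is guarded.

At time $u-1$ the path $\omega^*$ is not in $\sigma'$. For $u=t$ this is because $\sigma'$ is red. For larger $u$ it is because, by induction, $\omega^*$ was in $g$ at time $u-2$. Nor can $\omega^*$ go forward from a gate at time $u-1$, since by (5.3) some hub would then be blue at time $u$. Hence $\omega^*$ is in $g$ at time $u$, as claimed.

*Step 2. One excursion.* An *excursion* runs from a decision *leave* to the next visit to $\sigma$. A *deviation* is the choice of a letter other than $a_u$ in a working state at time $u$, or the choice of *back* in a gate.

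Condition on a history ending with *leave* at time $t-1$, where $t$ is good. Let $\pi$ be the conditional probability that this excursion is at some time in a state which is then blue. We claim that
$$P(\text{the excursion contains a deviation}\mid\text{history})\le(1+2/\kappa)\pi.\tag{5.5}$$

Let $X_t,X_{t+2},\dots$ be the chain of Lemma 6 driven by $a_t,a_{t+2},\dots$. Couple it with the excursion so that they agree until the first deviation. By Step 1 and (5.4), a first deviation before time $\tau$ leads at once to a blue state. This proves (5.5) if $\tau=\infty$.

If $\tau<\infty$, put $\pi'=P(X_\tau\ne\sigma)$. By Lemma 6, every class has probability at least $\kappa\pi'$ for $X_{\tau-2}$. By (5.3), $X_\tau$ is therefore at a hub which is blue at time $\tau$ with probability at least $\kappa\pi'/2$. When this happens, the excursion has either deviated before $\tau$ or is itself at that hub. In both cases it meets a blue state, so $\pi\ge\kappa\pi'/2$. A first deviation at time $\tau$ or later requires $X_\tau\ne\sigma$. The probability in (5.5) is thus at most $\pi+\pi'$, and the claim follows.

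*Step 3. All excursions.* We use Lévy's form of the Borel–Cantelli lemma: adapted events occur infinitely often if and only if their successive conditional probabilities have an infinite sum, almost surely. We apply it to the successive excursions that start at good times.

Almost surely on $B$, only finitely many of these meet a blue state, by Lemma 4. The sum of their conditional probabilities $\pi$ is therefore finite. By (5.5), only finitely many of them contain a deviation.

Every hub is a possible successor of *leave*. So, again by Lemma 4, almost surely on $B$ all but finitely many excursions start at good times. On $B$ the shelter is reached and every excursion ends. Consequently, almost surely on $B$ there are only finitely many deviations.

*Step 4. The contradiction.* For some $u$, the event that $B$ occurs with no deviation after time $u$ has positive probability. Its conditional probability tends to 1 along almost every path in it, and these paths visit $\sigma$ infinitely often. Given $\epsilon>0$, there is therefore an even time $t$ with
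$$P_{t,\sigma}(B,\text{ no deviation})\ge1-\epsilon.$$

Let $R^\circ$ agree with $R$ in $\sigma$ and $\sigma'$ and never deviate. The two processes can be coupled until the first deviation, and $B$ depends only on the states. Hence $B$ has probability at least $1-\epsilon$ under $R^\circ$ started at $(t,\sigma)$.

Under $R^\circ$, decompose the vector of class probabilities at any even time according to the last departure from the shelter. Each term lies in $V$ by Lemma 6. Hence $E^\circ f(N_n)\le0$, visits being counted from time $t$. With $\|f\|=\max_j|f(e_j)|$, Fatou's lemma gives
$$0\ge(1-\epsilon)c-\epsilon\|f\|,$$
which is false for small $\epsilon$. ∎

Finally, let $z\in\Lambda\setminus\Gamma$. Choose a linear $f$ with $f\le0$ on $V$ and $f(z)>0$, and take $c=f(z)/2$. On the event $\{\tilde\Phi_T\to x(z)\}$, the shelter is visited infinitely often and $N_n/n\to z/2$. So this event is contained in $B$.

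Suppose it has positive probability. Then $P(B)=1$ by Lemma 7. If its probability were less than 1, we could repeat the proof of Lemma 7 with this event in place of $B$. Indeed, Steps 1–3 use only that the event is a tail event of probability strictly between 0 and 1 on which $\sigma$ is visited infinitely often. Step 4 then gives $P_{t,\sigma}(B,\text{ no deviation})\ge1-\epsilon$ as before, because the event is contained in $B$. This is again a contradiction, and Theorem 2 is proved. ∎

**6. Corollaries of Theorem 2.** Every step of the construction can be carried out effectively from a program for the sequence that defines $\Gamma$.

**COROLLARY 3.** *There is a fixed communicating system with rational transition probabilities for which $H_2(i)$ is not semialgebraic, and for which it is undecidable, given a rational $x\in\bar H''$, whether some Markov rule has $P(\tilde\Phi_T\to x)=\frac12$.*

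PROOF. Let $d=3$. Take a computable sequence of distinct rational points $\zeta_n\in\Lambda$ on the ellipse $(z_1-\frac13)^2+(z_2-\frac13)^2=\frac1{100}$, converging to a point not among them. Let $\Gamma$ be the closed convex hull of $\zeta_1,\zeta_2,\zeta_3$ and of those $\zeta_{n+3}$ for which the $n$th Turing machine halts. Then $\zeta_{n+3}\in\Gamma$ exactly when that machine halts, and Theorem 2 gives the undecidability.

Also $\Gamma=\{z\in\Lambda:(x(z),y)\in H_2(i)\}$. This set has infinitely many isolated extreme points and so is not semialgebraic. ∎

For a set $A$ of states, let $\underline\phi(A)$ be the lower limit of the fraction of time spent in $A$. Given three sets of states and $\theta\in(0,1]$, consider the constraints
$$P\big(\underline\phi(A_1)\ge\tfrac12\big)\ge\tfrac12,\qquad P\big(\underline\phi(A_2)\ge\tfrac14\big)\ge\tfrac12,\qquad P\big(\underline\phi(A_3)\ge\theta/4\big)\ge\tfrac12.\tag{6.1}$$
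Whether some rule in $C$ satisfies them can be decided in polynomial time [3].

**COROLLARY 4.** *For no fixed $\epsilon<\frac12$ is there an algorithm which, given a communicating system with rational transition probabilities and sets $A_1,A_2,A_3$, finds within $\epsilon$ the supremum of the $\theta$ for which a Markov rule satisfies (6.1). This remains so for systems in which some rule in $C$ achieves $\theta=1$.*

PROOF. In the system of Section 5 take $A_1=\{g\}$ and $A_2=\{\sigma\}$, and let $A_3$ be the set of working states of class 1. By Corollary 1, some rule in $C$ converges to $y$ or to $\frac12(x^0+x^1)$, each with probability $\frac12$. It achieves $\theta=1$.

Let $\gamma=\max\{z_1:z\in\Gamma\}$. By Theorem 2(a), a Markov rule achieves $\theta=\gamma$. Suppose one achieves $\theta>\gamma$. All three sets are occupied only at even times, so the first event in (6.1) is disjoint from the other two. These two therefore coincide almost surely and have probability $\frac12$.

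On them, $\liminf f(N_n)/n\ge(\theta-\gamma)/2$ for $f(v)=v_1-\gamma\sum_jv_j$, and $f\le0$ on $V$. On the first event $N_n/n\to0$. So the event $B$ of Lemma 7, with $c=(\theta-\gamma)/2$, has probability $\frac12$, which is impossible. The supremum is therefore $\gamma$.

Now take $d=2$ and a small rational $\eta>0$. Given a Turing machine, enumerate the points with $z_1=\eta$ and $z_1=2\eta$, and add the point with $z_1=1-\eta$ if the machine halts. Then $\gamma$ is $1-\eta$ or $2\eta$ according as the machine halts or not. If $1-3\eta>2\epsilon$, an approximation within $\epsilon$ would decide which. ∎

The sections exhibited in Theorem 2 are convex. We have not determined whether $H_m(i)$ is always a finite union of convex sets.
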